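\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\MW}{\mathbb{MW}}
\newcommand{\Nd}{\mathcal{N}}
\newcommand{\Lip}{\mathcal{L}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\bC}{\bm{\mathcal{C}}}
\DeclareMathOperator{\dist}{dist}

\title{Gaussian Mixture Approximation of Finite Neural Networks:\\
From Rounding to a Short Proof of the Wasserstein Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite neural network with Gaussian parameters does not, in general, have Gaussian outputs. Adams, Patan\`e, Lahijanian and Laurenti showed that its joint output distribution at finitely many inputs can nevertheless be approximated, layer by layer, by a Gaussian mixture. Their approximation carries a computable bound on the 2-Wasserstein error, and explicit conditions on the compression and grid sizes make this bound at most any prescribed $\epsilon>0$. We prove this theorem in about one page, for the same approximation and the same bound. The only fact we take from optimal transport is the triangle inequality. The main step replaces the cell-by-cell analysis of the uniform grid by one pointwise inequality and one integration by parts, which show that rounding a standard Gaussian to the $N$-point grid has mean squared error at most $(1+4\log N)/N^2$. The argument slightly relaxes the condition on the grid sizes and treats singular covariances and multiple inputs without separate cases.
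\end{abstract}

\section{Introduction}
Neural networks with random parameters, or stochastic neural networks (SNNs), appear as Bayesian priors, as variational posteriors, and as models of initialization. When the parameters of each layer are i.i.d.\ and suitably scaled, wide SNNs converge to Gaussian processes \citep{neal}. A trained network of fixed size lies outside the scope of this limit.

For such networks, \citet{adams} proposed to use Gaussian mixtures. At every hidden layer they compress the current mixture, replace it by a finitely supported distribution called a \emph{signature}, and propagate the signature exactly through the next layer. Their main theorem has two parts: a recursively computed number $\hat\W_2$ bounds the 2-Wasserstein error (their Theorem~17 and Corollary~20), and explicit choices of the sizes guarantee $\hat\W_2\le\epsilon$ (their Theorem~21, in Section~6.4). The proof passes through eleven auxiliary statements. These involve Voronoi partitions, moments of truncated Gaussians, Mills' ratio, and the behavior of the Wasserstein distance under isometries, products and mixtures. We therefore ask: \emph{can the full guarantee, including its explicit grid sizes, be derived directly from the definitions?}

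We show that it can. A signature is the distribution of a rounded sample, so its error is a mean squared distance to a finite set. For the grids in question, Pythagoras' theorem reduces this distance to one dimension. There we bound the squared distance by a constant plus a quadratic that is switched on only outside the range of the grid. The quadratic is chosen so that its Gaussian expectation is \emph{exactly} the probability of falling outside that range. No cell of the grid has to be examined. A telescoping sum over the layers then finishes the proof.

This paper contributes:
\begin{itemize}
\item a bound on the Gaussian rounding error that is given by one formula for all $N\ge1$, is proved in a few lines, and implies the bound of \citet{adams} (Proposition~\ref{prop:grid});
\item a self-contained proof of their main theorem from two short propositions (Theorem~\ref{thm:main}). All proofs are given in full in Appendix~\ref{app:proofs}.
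\end{itemize}

\subsection{Related Works}
Rates for the Gaussian limit of randomly initialized networks were obtained by, among others, \citet{basteri} and \citet{favaro}. In those results the width grows. The approximation scheme, the error bound and the theorem studied here concern a fixed network, and all three are due to \citet{adams}. Their discretization was extended and implemented by \citet{tool}, who refer to the original paper for its convergence. \citet{figueiredo} use quantization to propagate Wasserstein balls through nonlinear maps. We know of no other proof of the theorem with its explicit grid sizes.

The closest earlier argument is the analysis of recursive quantization of Markov chains by \citet{ps15,ps18}. The mean-square Lipschitz condition in our Eqn~\eqref{eq:lip} is Assumption (Lip) of \citet{ps18}, and their Eqn~(20) bounds the global error by a Lipschitz-weighted sum of local errors. Our propagation step is that estimate with a compression term added, written as a hybrid argument in the manner of Lindeberg. Pag\`es and Sagna control the local errors by applying Pierce's lemma to optimal grids, which does not give the explicit condition for uniform grids needed here.

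Our treatment of signatures also uses known ideas. The identification of a Wasserstein error with a mean squared distance to a finite set is classical \citep{graf,canas}, as are quantization along an eigenbasis \citep{luschgy} and the coordinatewise splitting of the error of a product grid \citep[Section~2.2]{ps18}. For uniform quantization of a standard Gaussian, \citet{hui} identified the asymptotically optimal half-range $2\sqrt{\log N}$ and the order $(\log N)/N^2$ of the error. Integration by parts is a customary tool for Gaussian clipping errors \citep[see, e.g.,][]{statqat}. What we add is the pointwise majorant behind Proposition~\ref{prop:grid}, and the observation that, together with these elementary ideas, it yields the whole theorem.

\section{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and set $t_+=\max\{t,0\}$. For a nonempty finite set $\sC\subset\R^n$, let $\dist(z,\sC)=\min_{c\in\sC}\|z-c\|$. If $Y\sim\mu$, then $h\#\mu$ is the distribution of $h(Y)$. The variables $\xi,\xi_1,\xi_2,\dots$ are independent standard Gaussians on $\R$, and $\phi$ is their density. Logarithms are natural.

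\section{Preliminaries}
This section fixes the class of approximating distributions and the distance used to compare them.

\subsection{Gaussian Mixtures}
A \emph{Gaussian mixture} on $\R^n$ is a distribution $g=\sum_{i=1}^M\pi_i\,\Nd(m_i,\Sigma_i)$ with $M$ finite, $\pi_i\ge0$ and $\sum_i\pi_i=1$. The covariances may be singular. For each component we fix an orthonormal basis $v_{i,1},\dots,v_{i,n}$ of eigenvectors of $\Sigma_i$, with eigenvalues $\lambda_{i,1},\dots,\lambda_{i,n}\ge0$.

\subsection{Wasserstein Distance}
Let $\mu,\nu$ be distributions on $\R^n$ with finite second moments. A \emph{coupling} of them is a random pair $(Y,Y')$ with $Y\sim\mu$ and $Y'\sim\nu$, and its \emph{cost} is $\E\|Y-Y'\|^2$. The squared 2-Wasserstein distance $\W_2^2(\mu,\nu)$ is the infimum of the cost over all couplings. We use the textbook fact that $\W_2$ satisfies the triangle inequality \citep[Chapter~6]{villani}.

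For Gaussian mixtures, $\MW_2^2(\mu,\nu)$ is the same infimum taken only over couplings whose joint distribution is a Gaussian mixture \citep{delon}. By definition, $\W_2\le\MW_2$ and $\MW_2(\mu,\mu)=0$.

\section{Problem Formulation}
We now describe the networks and the guarantee to be proved.

\subsection{Stochastic Neural Networks}
Consider a network with $K\ge1$ hidden layers, widths $n_0,\dots,n_{K+1}$, and an $\Lip_\sigma$-Lipschitz activation $\sigma$. For $k=0,\dots,K$, its $k$-th affine map is $z\mapsto A_kz+b_k$, from $\R^{n_k}$ to $\R^{n_{k+1}}$. The pairs $(A_k,b_k)$ are independent across layers. Within a layer the entries are jointly Gaussian, with any mean and covariance, so dense, convolutional and deterministic layers are all included.

Fix inputs $\sX=\{x_1,\dots,x_D\}\subset\R^{n_0}$. For $k=1,\dots,K$, the random map $F_k:\R^{Dn_k}\to\R^{Dn_{k+1}}$ applies layer $k$ to all inputs at once:
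\[
F_k(z_1,\dots,z_D)=\big(A_k\sigma(z_1)+b_k,\ \dots,\ A_k\sigma(z_D)+b_k\big).
\]
Let $Z$ be the Gaussian vector $(A_0x_1+b_0,\dots,A_0x_D+b_0)$. The joint output distribution $p_{nn(\sX)}$ is the distribution of $F_K\circ\dots\circ F_1(Z)$.

Let $\Lip_1,\dots,\Lip_K$ be positive constants such that
\begin{equation}\label{eq:lip}
\E\|F_k(z)-F_k(z')\|^2\le\Lip_k^2\,\|z-z'\|^2\qquad\text{for all }z,z'\in\R^{Dn_k},
\end{equation}
and put $\Lambda_k=\prod_{i=k}^K\Lip_i$. \citet{adams} take $\Lip_k=\Lip_\sigma\E[\ell_k^2]^{1/2}$, where $\ell_k\ge\|A_k\|$ is a Lipschitz constant of the affine map. This choice satisfies Eqn~\eqref{eq:lip}: square the inequality $\|A_k(\sigma(z_l)-\sigma(z_l'))\|\le\ell_k\Lip_\sigma\|z_l-z_l'\|$, sum over $l$, and take expectations. Since $F_k(0)$ is Gaussian, Eqn~\eqref{eq:lip} with $z'=0$ also shows that every distribution below has a finite second moment.

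\subsection{Problem Statement}
\begin{problem}[after \citealp{adams}]\label{prob}
Given the network, the inputs $\sX$ and $\epsilon>0$, construct a Gaussian mixture $q_{nn(\sX)}$ and a computable number $\hat\W_2$ with
\[
\W_2\big(p_{nn(\sX)},q_{nn(\sX)}\big)\le\hat\W_2\le\epsilon.
\]
\end{problem}

\subsubsection{Approach Outline}
We leave the original solution of Problem~\ref{prob} unchanged and simplify its analysis. Section~\ref{sec:sign} expresses the error of a signature through scalar rounding errors and bounds those for the uniform grid. Section~\ref{sec:net} recalls the layerwise scheme and adds up its errors.

\section{Discretizing Gaussian Mixtures by Rounding}\label{sec:sign}
Throughout this section, $g=\sum_{i=1}^M\pi_i\gamma_i$ is a Gaussian mixture on $\R^n$ with components $\gamma_i=\Nd(m_i,\Sigma_i)$.

\subsection{Signatures and Their Error}
For a nonempty finite set $\sC$, let $\Delta_\sC(z)$ be the point of $\sC$ nearest to $z$, with ties broken by a fixed ordering of $\sC$.

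\begin{definition}[Signature of a Mixture]\label{def:sign}
Let $\bC=(\sC_1,\dots,\sC_M)$ be nonempty finite subsets of $\R^n$, called locations. The signature of $g$ and its error $s(g,\bC)\ge0$ are given by
\[
\Delta_{\bC}\#g=\sum_{i=1}^M\pi_i\,\Delta_{\sC_i}\#\gamma_i,
\qquad
s(g,\bC)^2=\sum_{i=1}^M\pi_i\,\W_2^2\big(\gamma_i,\Delta_{\sC_i}\#\gamma_i\big).
\]
\end{definition}

The error $s(g,\bC)$ is the quantity denoted $\hat\W_{2,\bm\Delta_{\bC}}(g)$ by \citet{adams}. The locations of main interest are grids along the eigenvectors of $\Sigma_i$, built from nonempty finite sets $\sC_i^1,\dots,\sC_i^n\subset\R$:
\begin{equation}\label{eq:product}
\sC_i=\Big\{m_i+\sum_{j=1}^n\sqrt{\lambda_{i,j}}\,c_j\,v_{i,j}\ :\ c_1\in\sC_i^1,\dots,c_n\in\sC_i^n\Big\}.
\end{equation}
When $\Sigma_i$ is invertible, this is their requirement that $\sC_i$ be a Cartesian product after centering and whitening.

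\begin{proposition}\label{prop:round}
For any locations, $\W_2(g,\Delta_{\bC}\#g)\le s(g,\bC)$. For the grids in Eqn~\eqref{eq:product},
\[
s(g,\bC)^2=\sum_{i=1}^M\pi_i\sum_{j=1}^n\lambda_{i,j}\,\E\big[\dist(\xi,\sC_i^j)^2\big].
\]
\end{proposition}

Both claims come from one coupling: draw a component, draw a sample from it, and round the sample. The proof is in Appendix~\ref{app:sign}.

\subsection{Convergence Rate for the Uniform Grid}
It remains to bound a scalar rounding error. For $N\ge1$, the uniform grid of \citet[Proposition~13]{adams} is
\begin{equation}\label{eq:uniform}
\sU_N=\Big\{\frac{R}{N}(2i-N-1): i=1,\dots,N\Big\},\qquad R=2\sqrt{\log N}.
\end{equation}

\begin{proposition}\label{prop:grid}
For every $N\ge1$,
\[
\E\big[\dist(\xi,\sU_N)^2\big]\le\frac{1+4\log N}{N^2}.
\]
\end{proposition}

The proof, also in Appendix~\ref{app:sign}, bounds the error by the squared half-spacing $R^2/N^2$ plus the probability that $|\xi|>R$, which is at most $e^{-R^2/2}=1/N^2$.

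\begin{remark}\label{rem:r}
The corresponding bound of \citet{adams} is $4\log N/N^2+r(N)$, where $r(1)=1$ and
\[
r(N)=\frac{4}{N^2\sqrt{2\pi}}\Big(\sqrt{\log N}+\frac1{4\sqrt{\log N}}\Big)\qquad\text{for }N\ge2.
\]
Since $u+1/(4u)\ge1$ for $u>0$ and $4>\sqrt{2\pi}$, we have $r(N)\ge1/N^2$ for all $N\ge1$. Hence Proposition~\ref{prop:grid} implies their bound.
\end{remark}

\section{From Signatures to Stochastic Neural Networks}\label{sec:net}
We recall the approximation in Subsection~\ref{sec:scheme}, state the guarantee in Subsection~\ref{sec:main}, and compare the two proofs in Subsection~\ref{sec:compare}.

\subsection{The Layerwise Approximation}\label{sec:scheme}
Let $q_1$ be the distribution of $Z$. For $k=1,\dots,K$, the scheme of \citet{adams} sets
\begin{subequations}\label{eq:scheme}
\begin{align}
g_k&=G_{M_k}(q_k), &&\text{(Compression)}\\
d_k&=\Delta_{\bC_k}\#g_k, &&\text{(Signature)}\\
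q_{k+1}&=\text{distribution of }F_k(S),\ \text{with }S\sim d_k\text{ independent of }F_k, &&\text{(Propagation)}
\end{align}
\end{subequations}
and returns $q_{nn(\sX)}=q_{K+1}$. Here $G_{M_k}$ is any rule producing a Gaussian mixture with $M_k$ components, some of which may have weight zero, and $\bC_k=(\sC_{k,1},\dots,\sC_{k,M_k})$ are locations in $\R^{Dn_k}$. Each $q_{k+1}$ is a Gaussian mixture, because $d_k$ has finite support and $F_k(c)$ is Gaussian for fixed $c$. We write $\pi_{k,i}$ and $\lambda_{k,i,j}$ for the weights and covariance eigenvalues of $g_k$.

The compression and signature errors at layer $k$ are $a_k=\MW_2(q_k,g_k)$ and $s_k=s(g_k,\bC_k)$. The error bound of the scheme is defined by $\hat\W_{2,1}=0$ and $\hat\W_{2,k+1}=\Lip_k(\hat\W_{2,k}+a_k+s_k)$, so that its final value is
\begin{equation}\label{eq:bound}
\hat\W_2:=\hat\W_{2,K+1}=\sum_{k=1}^K\Lambda_k(a_k+s_k).
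\end{equation}

\subsection{Error Bound and Convergence}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $q_{nn(\sX)}$ and $\hat\W_2$ be given by Eqns~\eqref{eq:scheme} and~\eqref{eq:bound}.
\begin{enumerate}
\item[(i)] For any compressions and any locations, $\W_2\big(p_{nn(\sX)},q_{nn(\sX)}\big)\le\hat\W_2$.
\item[(ii)] Let $\epsilon>0$. Suppose that at every layer $k$ the compression satisfies
\begin{equation}\label{eq:condM}
\epsilon_k:=\frac{\epsilon}{K\Lambda_k}-\MW_2\big(q_k,G_{M_k}(q_k)\big)>0,
\end{equation}
and that each $\sC_{k,i}$ is the grid in Eqn~\eqref{eq:product} built from the sets $\sU_{N_{k,i,j}}$, where
\begin{equation}\label{eq:condN}
\sum_{i=1}^{M_k}\pi_{k,i}\sum_{j=1}^{Dn_k}\lambda_{k,i,j}\,\frac{1+4\log N_{k,i,j}}{N_{k,i,j}^2}\le\epsilon_k^2 .
\end{equation}
Then $\W_2\big(p_{nn(\sX)},q_{nn(\sX)}\big)\le\hat\W_2\le\epsilon$.
\item[(iii)] For every $\epsilon>0$, compressions and grid sizes as in (ii) exist.
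\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:net}. It switches the layers from exact to approximate one at a time, and shows that the $k$-th switch moves the output distribution by at most $\Lambda_k(a_k+s_k)$.

With the constants $\Lip_k$ of \citet{adams}, part (i) is their Theorem~17 and Corollary~20. Their Theorem~21 assumes Eqn~\eqref{eq:condM}, and Eqn~\eqref{eq:condN} with $4\log N/N^2+r(N)$ in place of $(1+4\log N)/N^2$. By Remark~\ref{rem:r} their hypothesis implies ours, so part (ii) contains their theorem.\footnote{We read that theorem as its proof does, through their Corollary~15: the weights and eigenvalues are those of the compressed mixture, the inner sum runs over all $Dn_k$ stacked coordinates, and the scalar grids are those of Eqn~\eqref{eq:uniform}.}

\begin{remark}
The proof uses $\sU_N$ only through Proposition~\ref{prop:grid}, so part (ii) also holds for any scalar grids with no larger mean squared error, such as the optimal ones. It uses $\Lip_k$ only through Eqn~\eqref{eq:lip}. Since $\E\|A_ku\|^2=u^T\E[A_k^TA_k]u$, one may take $\Lip_k=\Lip_\sigma\|\E[A_k^TA_k]\|^{1/2}$ whenever this is positive. For an $n\times n$ matrix with i.i.d.\ $\Nd(0,1/n)$ entries this constant is $\Lip_\sigma$, whereas the Frobenius estimate in \citet[Appendix~C]{adams} gives $\Lip_\sigma\sqrt n$.
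\end{remark}

\subsection{Comparison with the Original Proof}\label{sec:compare}
Table~\ref{tab:compare} shows what replaces each of the eleven auxiliary statements. The savings come mainly from the first two rows. Working with the function $\dist(\cdot,\sC)$ removes the need to transform Wasserstein distances, and majorizing this function before integrating removes the cells and their moments. The last row is a condensed form of the same Lipschitz propagation.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.14\textwidth}p{0.49\textwidth}p{0.29\textwidth}@{}}
\toprule
Step & \citet{adams} & This paper\\
\midrule
Scalar rate & Sum over Voronoi cells, truncated Gaussian moments, Mills' ratio (Propositions 10 and 13) & One pointwise inequality and one integration by parts\\
\addlinespace
Reduction to scalars & Semi-discrete transport; $\W_2$ under isometries, products and mixtures (Proposition 9, Corollaries 11 and 15, Lemmas 29--31) & Rounding one sample, and Pythagoras' theorem\\
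\addlinespace
Propagation & A bound per operation, induction for one input, extension to several (Lemma 32, Theorem 17, Corollary 20) & One telescoping sum, for any number of inputs\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. Statement numbers refer to \citet{adams}.}
\label{tab:compare}
\end{table}

\section{Conclusion}
The guarantee of \citet{adams} follows from rounding a Gaussian sample, integrating by parts once, and telescoping over the layers. Their algorithm and its error bound are unchanged, and the sufficient condition on the grid sizes becomes a single formula. Like the original, the argument concerns finitely many inputs and independent layers, and the size of a product grid can still grow exponentially with the dimension.

\appendix
\section{Proofs}\label{app:proofs}
The three proofs appear in the order of their statements.

\subsection{Proofs for Section~\ref{sec:sign}}\label{app:sign}

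\subsubsection*{Proof of Proposition~\ref{prop:round}: The Error of a Signature}
Let $Y_i=m_i+\sum_j\sqrt{\lambda_{i,j}}\,\xi_j\,v_{i,j}$, so that $Y_i\sim\gamma_i$. The pair $(Y_i,\Delta_{\sC_i}(Y_i))$ couples $\gamma_i$ and $\Delta_{\sC_i}\#\gamma_i$ at cost $\E[\dist(Y_i,\sC_i)^2]$. No coupling costs less, since its second coordinate lies in $\sC_i$. Hence
\[
s(g,\bC)^2=\sum_{i=1}^M\pi_i\,\E\big[\dist(Y_i,\sC_i)^2\big].
\]
Selecting the $i$-th pair with probability $\pi_i$, independently of the $\xi_j$, couples $g$ and $\Delta_{\bC}\#g$ at exactly this cost. This proves the first claim.

For the grid in Eqn~\eqref{eq:product}, orthonormality of the $v_{i,j}$ gives
\[
\dist(Y_i,\sC_i)^2=\min_{c_1\in\sC_i^1,\dots,c_n\in\sC_i^n}\ \sum_{j=1}^n\lambda_{i,j}(\xi_j-c_j)^2=\sum_{j=1}^n\lambda_{i,j}\dist(\xi_j,\sC_i^j)^2 .
\]
Taking expectations proves the second claim. \qed

\subsubsection*{Proof of Proposition~\ref{prop:grid}: Rounding to the Uniform Grid}
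For $N=1$ we have $\sU_1=\{0\}$, and both sides equal $1$. Let $N\ge2$ and $\eta=R/N$, so that $2\eta\le R$. The points of $\sU_N$ are the midpoints of $N$ intervals of length $2\eta$ that tile $[-R,R]$. A real number $z$ lies at distance $t=(|z|-R)_+$ from $[-R,R]$, and therefore
\[
\dist(z,\sU_N)^2\le(\eta+t)^2\le\eta^2+t(t+R).
\]
Put $z=\xi$ and take expectations. Integrating by parts with $(t+R)\phi(t+R)=-\frac{d}{dt}\phi(t+R)$, where the boundary terms vanish, and then using $\phi(t+R)\le e^{-R^2/2}\phi(t)$ for $t\ge0$, we get
\[
\E\big[\dist(\xi,\sU_N)^2\big]-\eta^2
\le2\int_0^\infty t\,(t+R)\,\phi(t+R)\,dt
=2\int_0^\infty\phi(t+R)\,dt
\le e^{-R^2/2}.
\]
Finally, $\eta^2=4\log N/N^2$ and $e^{-R^2/2}=1/N^2$. \qed

\subsection{Proof for Section~\ref{sec:net}}\label{app:net}

\subsubsection*{Proof of Theorem~\ref{thm:main}: Error Bound and Convergence}
(i) Let $T_k\mu$ be the distribution of $F_K\circ\dots\circ F_k(Y)$, where $Y\sim\mu$ is independent of $F_k,\dots,F_K$, and let $T_{K+1}\mu=\mu$. By the definitions and the independence of the layers,
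\[
T_1q_1=p_{nn(\sX)},\qquad T_kd_k=T_{k+1}q_{k+1},\qquad T_{K+1}q_{K+1}=q_{nn(\sX)}.
\]
Take any coupling of $\mu$ and $\nu$, independent of the layers, and pass both coordinates through the same maps $F_k,\dots,F_K$. Each $F_i$ is independent of the pair it receives. Conditioning on that pair and applying Eqn~\eqref{eq:lip} shows that $F_i$ multiplies the cost by at most $\Lip_i^2$. Thus $\W_2(T_k\mu,T_k\nu)\le\Lambda_k\W_2(\mu,\nu)$. The triangle inequality, $\W_2\le\MW_2$ and Proposition~\ref{prop:round} now give
\begin{align*}
\W_2\big(p_{nn(\sX)},q_{nn(\sX)}\big)
&\le\sum_{k=1}^K\W_2(T_kq_k,T_kd_k)\\
&\le\sum_{k=1}^K\Lambda_k\big[\W_2(q_k,g_k)+\W_2(g_k,d_k)\big]
\le\sum_{k=1}^K\Lambda_k(a_k+s_k)=\hat\W_2 .
\end{align*}

(ii) Propositions~\ref{prop:round} and~\ref{prop:grid} with Eqn~\eqref{eq:condN} give $s_k\le\epsilon_k$. By Eqn~\eqref{eq:condM}, each of the $K$ terms $\Lambda_k(a_k+s_k)$ is then at most $\epsilon/K$.

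(iii) Make the choices in the order $k=1,\dots,K$. Taking $g_k=q_k$ gives $a_k=0$, so Eqn~\eqref{eq:condM} can be met. For any compression that meets it, Eqn~\eqref{eq:condN} holds once the finitely many $N_{k,i,j}$ are large enough, because $(1+4\log N)/N^2\to0$. \qed

\end{document}
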